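# Projected Error Feedback for Muon and Every Other Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

EF21-Muon runs Muon and related non-Euclidean optimizers with compressed communication, but its cost of compression does not fall as workers are added. Later analyses recover the Euclidean $\sqrt n$ gain from $n$ workers only up to a norm equivalence ratio $\kappa$. For Muon, this ratio erases the gain unless $n$ exceeds the layer width.

We show that the gain is available in every norm. Our method, PEF-Muon, accepts any deterministic Euclidean contractive compressor on the workers, as well as common randomized ones. Up to logarithms, it divides the uplink compression terms of EF21-Muon by $\kappa\sqrt n$ and the remaining terms by $\kappa$. The guarantee extends to $(L^0,L^1)$-smooth objectives with compression in both directions. For the spectral norm and exact gradients, we remove the logarithms. A lower bound shows that contraction in expectation alone cannot give the speedup.

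## 1 Introduction

Muon (Jordan et al., 2024), Scion (Pethick et al., 2025) and Gluon (Riabinin et al., 2025) choose their updates by linear minimization over a norm ball suited to the network. Their analysis measures steps in that norm and gradients in its dual. Most compression theory, however, is Euclidean, and converting between the two geometries can cost more than compression saves.

### 1.1 Scaling Out

We study the problem

$$\min_{X\in\mathcal S}\Big\{f(X):=\frac1n\sum_{j=1}^n f_j(X)\Big\},\qquad f_j(X):=\mathbb E_{\xi_j}[f_j(X;\xi_j)],$$

where worker $j$ holds $f_j$. The functions may be nonconvex and arbitrarily heterogeneous.

The space $\mathcal S$ has dimension $d$, a Euclidean norm $\|\cdot\|_2$, and an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. Fix constants such that

$$\underline\rho\|X\|_2\le\|X\|_\star\le\bar\rho\|X\|_2,\qquad \kappa:=\bar\rho/\underline\rho.$$

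For Muon, $\mathcal S=\mathbb R^{r\times q}$ with $r\le q$, the two norms are spectral and nuclear, and $\kappa=\sqrt r$.

### 1.2 Geometry: the Cost of Averaging

Independent centered errors shrink by $\sqrt n$ when averaged in Euclidean norm. MARINA (Gorbunov et al., 2021) turns this into a $\sqrt n$ reduction in uplink communication. The nuclear norm has no such property. For $n\le r$, the average of the errors $\pm e_je_j^\top$ has nuclear norm one, whatever the signs.

### 1.3 Compressed Muon: Closing the Gap

Gruntkowska et al. (2025) introduced EF21-Muon and proved convergence with bidirectional compression in arbitrary norms. Their compression terms do not decrease with $n$. Bystrov et al. (2026) add local steps in FedCALM, whose deterministic term does not decrease with $n$ either. Qian et al. (2026) obtain a factor $\kappa/\sqrt n$ with unbiased compressors, which helps Muon in the worst case only when $n>r$. This leaves the question:

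> *Can $n$ workers make compression $\sqrt n$ times cheaper, whatever the norm?*

They can, up to logarithms. Our **contributions** are as follows.

1. **Compression errors that average in any norm.** We alternate randomly rotated error feedback with projection onto a dual-norm ball. The geometry then enters the error through a constant $\Lambda=O(1+\log\kappa)$. For Muon, $\Lambda\le\sqrt5$.
2. **Faster convergence.** Our main result, Theorem 3, improves every term in the round complexity of Gruntkowska et al. (2025, Theorem 5). It also replaces the factor $\kappa$ of Qian et al. (2026) by logarithms.
3. **Bidirectional compression under generalized smoothness.** Theorem 4 allows a compressed downlink, which the corresponding EF21-Muon theorems exclude.
4. **A separation between compressor classes.** Theorem 5 shows that the speedup requires some condition beyond contraction in expectation.

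**Table 1.** Rounds needed for an $\varepsilon$-stationary point with exact gradients, in units of $(f(X^0)-\inf f)/\varepsilon^2$. Here $f$ is $L$-smooth, every $f_j$ is $\tilde L$-smooth, and $\alpha_D,\alpha_P$ are the uplink and downlink compression parameters. Also $h=O(\log 2n)$ and $J=O(\log\log(\kappa+2))$. A dagger marks an uncompressed downlink.

| Method | Worker compressor | Rounds |
|---|---|---|
| EF21-Muon, Theorem 3 there | dual-norm contractive | $\tilde L/(\alpha_P\alpha_D)$ |
| EF21-Muon, Theorem 5 there | Euclidean contractive | at best $\kappa(L/\alpha_P+\tilde L/\alpha_D)$ |
| FedCALM† | spectral and nuclear contractive | $\tilde L/\alpha_D^2$ |
| Compressed Gluon with error feedback† | Euclidean contractive | $L+\kappa\tilde L/\alpha_D$ |
| Compressed Gluon† | unbiased, variance $1/\alpha_D-1$ | $L+\kappa\tilde L/(\alpha_D\sqrt n)$ |
| **PEF-Muon** | aligned (Definition 2) | $L/\alpha_P+LJ+\Lambda h^2\tilde L/(\alpha_D\sqrt n)$ |

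### 1.4 Outline

Section 2 sets up the model, Section 3 describes the method, and Section 4 states the guarantees. Appendix A credits the ideas we build on. Appendices B and C contain the proofs, and Appendix D states the external results they use. Throughout, $O(\cdot)$ hides universal constants only.

## 2 Background

**What is a Muon step?** Define

$$\mathrm{LMO}(G)\in\arg\min_{\|Z\|\le1}\langle G,Z\rangle,\qquad G^\sharp:=-\|G\|_\star\mathrm{LMO}(G).$$

Then $\langle G,G^\sharp\rangle=\|G\|_\star^2$ and $\|G^\sharp\|=\|G\|_\star$. Following Gruntkowska et al. (2025), we use the step $-\gamma G^\sharp$ under smoothness and $t\,\mathrm{LMO}(G)$ under generalized smoothness.

**Compression.** The server uses the same class as in EF21-Muon.

**Definition 1 (Contractive compressor).** We write $\mathcal C\in\mathbb B(\alpha)$ if $\mathbb E\|\mathcal C(X)-X\|^2\le(1-\alpha)\|X\|^2$ for all $X$. The classes $\mathbb B_\star(\alpha)$ and $\mathbb B_2(\alpha)$ use the dual and Euclidean norms instead.

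The condition on the workers concerns only random inputs.

**Definition 2 (Aligned compressor).** Let $\Theta$ be uniform on the Euclidean unit sphere. We write $\mathcal C\in\mathbb A(\alpha)$ if $\langle\mathcal C(\Theta),\Theta\rangle\ne0$ almost surely and

$$\mathbb E\frac{\|\mathcal C(\Theta)\|_2^2}{\langle\mathcal C(\Theta),\Theta\rangle^2}\le\frac1\alpha.$$

The ratio is the inverse squared cosine of the angle between input and output.

**Remark 1.** The class contains the following compressors.

- Every deterministic member of $\mathbb B_2(\alpha)$ lies in $\mathbb A(\alpha)$, because the line through $\mathcal C(\Theta)$ passes within $\sqrt{1-\alpha}$ of $\Theta$. This covers Top-$b$ with $\alpha=b/d$ and Rank-$b$ with $\alpha=b/r$.
- Natural compression lies in $\mathbb A(1/4)$. It multiplies each coordinate by a factor in $[1/2,2]$, so $\langle\mathcal C(\Theta),\Theta\rangle\ge\frac12\max\{1,\|\mathcal C(\Theta)\|_2^2\}$.
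- For $3\le b<d$, Rand-$b$ lies in $\mathbb A(\frac{b-2}{d-2})$. Its squared cosine has law $\mathrm{Beta}(b/2,(d-b)/2)$.

**Counting rounds.** In one *round*, the server broadcasts at most one compressed message. Each worker draws at most one stochastic gradient and sends at most one compressed message, together with at most two scalars. An iteration of EF21-Muon takes one round. Ours takes several, and we count all of them.

Each worker shares a random seed with the server. As in the smooth theorems for EF21-Muon, the initial gradient estimator is sent once without compression.

## 3 Non-Euclidean Averaging of Compression Errors

**Choosing coordinates.** Let $\Gamma$ be a standard Gaussian vector in $\mathcal S$. For an invertible linear map $T$, put

$$\lambda^2:=\mathbb E\|T^\top\Gamma\|^2,\qquad \lambda_\star^2:=\mathbb E\|T^{-1}\Gamma\|_\star^2,\qquad \Lambda:=\frac{\lambda\lambda_\star}d,$$

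$$\chi:=\frac{\sqrt d}{\lambda}\max_{\|Y\|_\star\le1}\|TY\|_2,\qquad J:=\lceil\log_2\log_2(2+\chi^2)\rceil.$$

Since $d=\mathbb E\langle T^\top\Gamma,T^{-1}\Gamma\rangle$, we have $\Lambda\ge1$.

**Proposition 1.** *Let $\bar\kappa:=\min\{\kappa,\sqrt d\}$. Every norm admits a map $T$ with $\Lambda=O(1+\log\bar\kappa)$ and $\chi\le2\bar\kappa$. For the spectral norm, $T=I$ gives $\Lambda\le\sqrt5$ and $\chi\le\sqrt r$.*

We fix such a $T$. It does not depend on the objective.

**Rotated transmission.** To send $x\ne0$, a worker draws a shared Haar-distributed orthogonal map $O$ and sets $\Theta=Ox/\|x\|_2$. It transmits $Y=\mathcal C_j(\Theta)$ and the scalar $\|x\|_2/\langle Y,\Theta\rangle$. Both ends form

$$\hat x=\frac{\|x\|_2}{\langle Y,\Theta\rangle}O^\top Y.$$

For $w>0$, let $\mathcal U_w(x)$ be the average of $\lceil4/(\alpha_Dw)\rceil$ independent copies of $\hat x$, and let $\mathcal U_w(0)=0$. Every call, on every worker, uses fresh randomness.

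**Algorithm 1: projected error feedback $\mathcal P_w(A)$**

1. Send $R=\|A\|_\star$. Set $x=TA$, $y=0$ and $\mathcal K=\{TY:\|Y\|_\star\le R\}$.
2. For $i=J,\dots,1$, update $y\leftarrow\Pi_{\mathcal K}\big(y+\mathcal U_{2^iw}(x-y)\big)$, where $\Pi_{\mathcal K}$ is Euclidean projection.
3. Update $y\leftarrow y+\mathcal U_w(x-y)$, once if $w\ge1$ and five times if $w<1$.
4. Return $T^{-1}y$.

**The encoders.** Given a batch size $B$ and smoothness constants $L\le\tilde L$, set

$$H=\lceil\tfrac12\log_2n\rceil,\qquad h=H+7,\qquad w_0=\frac{\sqrt n\,L}{27\Lambda h\tilde L}.$$

For each level $\ell\ge0$, set

$$w_\ell=w_0\,2^{-(\ell+\min\{\ell,H\})/2},\qquad a_\ell=9\Lambda\min\{w_\ell,w_\ell^{5/2}\},\qquad c_\ell^2=\frac{2^{-\ell/2}}{\alpha_DB}.$$

To encode $V$ at level $\ell$, the worker finds a split $V=A+Z$ minimizing $a_\ell^2\|A\|_\star^2+c_\ell^2\bar\rho^2\|Z\|_2^2$. It then transmits

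$$\mathcal Q_\ell(V):=\mathcal P_{w_\ell}(A)+\mathcal U_{c_\ell^2}(Z).\tag{1}$$

**The algorithm.** For $s\ge1$, let $2^{\ell(s)}$ be the largest power of two dividing $s$, and put $s^-:=s-2^{\ell(s)}$. Let $M_j^s$ be the average of $B$ fresh stochastic gradients of $f_j$ at $X^s$.

**Algorithm 2: PEF-Muon**

Set $G^0=\frac1n\sum_jM_j^0$. For $k=0,\dots,K-1$:

1. The server computes $U^k=-\gamma(G^k)^\sharp$ (sharp step) or $U^k=t\,\mathrm{LMO}(G^k)$ (LMO step).
2. Starting from $D^k=0$, it repeats the following $\lceil2/\alpha_P\rceil$ times: broadcast $\mathcal C(U^k-D^k)$ and add it to $D^k$.
3. All machines set $X^{k+1}=X^k+D^k$ and $s=k+1$.
4. Each worker $j$ computes $M_j^s$ and transmits $\mathcal Q_{\ell(s)}(M_j^s-M_j^{s^-})$.
5. The server sets $G^s=G^{s^-}+\frac1n\sum_j\mathcal Q_{\ell(s)}(M_j^s-M_j^{s^-})$.

Four components drive the analysis.

- **Role of Rotation.** Rotated errors are dominated by Gaussian vectors, and Gaussian averages shrink by $\sqrt n$ in every norm.
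- **Role of Projection.** Rotation alone can inflate the dual norm of an error by $\kappa$. The projections shrink the Euclidean residual before the last transmission, which offsets this inflation.
- **Role of the Levels.** A level-$\ell$ difference spans $2^\ell$ steps and is sent $2^\ell$ times less often. Giving it $2^\ell$ times more messages equalizes both error and average cost over the levels $\ell\le H$.
- **Role of Splitting.** Gradient drift is bounded in the dual norm, while sampling noise is bounded in Euclidean norm. The split handles both without the worker knowing which part is which.

## 4 Convergence Results

The assumptions on the objective are those of Gruntkowska et al. (2025).

**Assumption 1.** $f^\star:=\inf f>-\infty$. We write $\delta^0:=f(X^0)-f^\star$.

**Assumption 2.** $f_j^\star:=\inf f_j>-\infty$ for all $j$. We write $\bar\delta:=f(X^0)-\frac1n\sum_jf_j^\star\ge\delta^0$.

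**Assumption 3.** For all $X,Y$, $\|\nabla f(X)-\nabla f(Y)\|_\star\le L\|X-Y\|$. Each $f_j$ satisfies the same bound with constant $L_j$, and $\tilde L^2:=\frac1n\sum_jL_j^2$.

Since $f$ is then also $\tilde L$-smooth, we take $0<L\le\tilde L$.

**Assumption 4.** For all $X,Y$,

$$\|\nabla f(X)-\nabla f(Y)\|_\star\le(L^0+L^1\|\nabla f(X)\|_\star)\|X-Y\|.$$

Each $f_j$ satisfies the same bound with $(L_j^0,L_j^1)$. We write $(\tilde L^0)^2:=\frac1n\sum_j(L_j^0)^2$ and $L^1_{\max}:=\max_jL_j^1$.

Unless stated otherwise, Algorithm 2 uses $\mathcal C\in\mathbb B(\alpha_P)$, $\mathcal C_j\in\mathbb A(\alpha_D)$ and the encoders (1).

### 4.1 Deterministic Setting

We begin with exact gradients and $B=1$.

**Theorem 1.** *Let Assumptions 1 and 3 hold. With the sharp step and $\gamma=1/(9L)$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X^k)\|_\star^2\le\frac{196L\delta^0}{K}.\tag{2}$$

*The server sends $O(K/\alpha_P)$ messages, and each worker sends $O\big(K\big[J+\frac{\Lambda h^2\tilde L}{\alpha_D\sqrt nL}\big]\big)$ messages.*

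The iteration count is that of uncompressed steepest descent. With Top-1 and $\tilde L=O(L)$, a worker sends on average $O(J+\Lambda h^2d/\sqrt n)$ numbers per iteration instead of $d$.

For Muon, simpler encoders avoid the rotations and all logarithms.

**Theorem 2.** *In the setting of Theorem 1 with the spectral norm, the sampling encoders of Appendix C.3 give (2). Each worker sends $O\big(K\big[1+\frac{r\tilde L}{\sqrt nL}\big]\big)$ rank-one matrices.*

A dense message amounts to $r$ rank-one matrices. The saving is therefore of order $\sqrt n$ when $\tilde L=O(L)$ and $n\le r^2$, including the range $n\le r$ where the earlier bounds give none.

### 4.2 Stochastic Setting

**Assumption 5.** Samples are independent across workers and calls. For all $X$ and $j$, $\mathbb E\nabla f_j(X;\xi_j)=\nabla f_j(X)$ and $\mathbb E\|\nabla f_j(X;\xi_j)-\nabla f_j(X)\|_2^2\le\sigma^2$.

Define the noise level

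$$\nu:=\frac{\bar\rho\sigma}{\sqrt{nB}}\Big(1+\frac{13}{\sqrt{\alpha_DB}}\Big).$$

**Theorem 3 (Main result).** *Let Assumptions 1, 3 and 5 hold. With the sharp step and $\gamma=1/(9L)$,*

$$\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X^k)\|_\star^2\Big)^{1/2}\le14\sqrt{\frac{L\delta^0}K}+12\nu.$$

*For $\varepsilon^2\le L\delta^0$, suitable $K$ and $B$ make the left side at most $\varepsilon$ within*

$$O\left(\frac{\delta^0}{\varepsilon^2}\left[\frac L{\alpha_P}+LJ+\frac{\Lambda h^2\tilde L}{\alpha_D\sqrt n}+\frac{L\bar\rho\sigma}{\sqrt{\alpha_Dn}\,\varepsilon}+\frac{L\bar\rho^2\sigma^2}{n\varepsilon^2}\right]\right)\tag{3}$$

*rounds.*

For comparison, Theorem 5 of Gruntkowska et al. (2025) requires $1/\gamma\gtrsim\kappa(L/\beta+L/\alpha_P+\tilde L/\alpha_D)$, where $\beta$ is the momentum parameter. Its bound contains the terms $\bar\rho^2\sigma^2(\beta/n+(1-\alpha_D)\beta^2/\alpha_D)$. For any $\beta$, the number of rounds it certifies is therefore at least of order

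$$\frac{\kappa\,\delta^0}{\varepsilon^2}\left[\frac L{\alpha_P}+\frac{\tilde L}{\alpha_D}+\sqrt{\frac{1-\alpha_D}{\alpha_D}}\,\frac{L\bar\rho\sigma}{\varepsilon}+\frac{L\bar\rho^2\sigma^2}{n\varepsilon^2}\right].\tag{4}$$

Bound (3) removes the common factor $\kappa$. For $\alpha_D\le1/2$, it also divides both uplink terms by $\sqrt n$, up to the factor $\Lambda h^2$ in the first.

Moreover, (3) never exceeds a constant multiple of (4). Indeed, $J$ and $\Lambda$ are $O(\kappa)$, and $h^2=O(\sqrt n)$. For $\alpha_D>1/2$, the fourth term of (3) is dominated by the first and last.

The same bound holds under generalized smoothness once the two constants are redefined.

**Theorem 4.** *Let Assumptions 1, 2, 4 and 5 hold. Set*

$$L:=L^0+L^1\varepsilon,\qquad\tilde L:=L+\tilde L^0+\sqrt n\,(L^1_{\max})^2\bar\delta,$$

*and suppose $\varepsilon^2\le L\delta^0$. Use the LMO step with $K=\lceil640L\delta^0/\varepsilon^2\rceil$, $t=\sqrt{\delta^0/(10LK)}$, and the smallest $B$ for which $\nu\le\varepsilon/81$. Then*

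$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X^k)\|_\star\le\varepsilon,$$

*and the number of rounds is bounded by (3).*

Theorems 4 and 6 of Gruntkowska et al. (2025) require an identity server compressor. In the latter, both heterogeneity and $\kappa$ appear in the slowest-decaying term. Here neither enters the $\varepsilon^{-4}$ term. The $\sqrt n$ gain applies to $\tilde L^0$, but not to $(L^1_{\max})^2\bar\delta$.

### 4.3 Limits of Contraction in Expectation

Random dropout delivers a whole message with probability $\alpha$ and nothing otherwise. It lies in $\mathbb B_2(\alpha)\cap\mathbb B_\star(\alpha)$, but it is not aligned when $\alpha<1$.

Call a method *server-driven* if, in each round, every worker queries one point determined by the broadcasts and shared randomness, and the server chooses the output. Messages may be arbitrary functions of the sender's history. EF21-Muon and Algorithm 2 are both server-driven.

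**Theorem 5.** *There is a universal $c_0>0$ with the following property. Let $n\ge1$, $\alpha\in(0,1]$ and $N_0:=c_0L\delta/\varepsilon^2\ge4$. There is a distribution of functions $f_1,\dots,f_n$ on matrices with $n$ rows, each $L$-smooth in spectral norm and with $f(0)-f^\star\le\delta$, for which the following holds.*

*Consider any server-driven method with exact gradients. Suppose all its uplink messages after the first round pass through independent random dropout. If it runs for $N\le N_0/(8\alpha)$ rounds, its output satisfies $\mathbb E\|\nabla f(\hat X)\|_\star>\varepsilon$.*

On the same instances, aligned compressors and an uncompressed downlink need only $O\big(\frac{L\delta}{\varepsilon^2}\big[\log\log(n+2)+\frac{\log^2(2n)}{\alpha\sqrt n}\big]\big)$ rounds, by Theorem 1.

**Remark 2.** Algorithm 2 still handles the whole class $\mathbb B_2(\alpha_D)$ if its encoders use the repeated compression of Huang et al. (2022). In the setting of Theorem 3, Appendix C.4 gives the round bound

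$$O\left(\frac{L\delta^0}{\varepsilon^2}\left[\frac1{\alpha_P}+\frac{\log(2n\kappa\tilde L/L)}{\alpha_D}+\frac{\bar\rho^2\sigma^2}{n\varepsilon^2}\right]\right).$$

## 5 Limitations

We count samples and real-valued messages, not bits or arithmetic. Haar rotations are expensive in high dimension, and for a general norm we only show that $T$ exists. The encoders of Theorem 2 need just an SVD.

The method requires knowledge of the problem constants. Our numerical constants are not optimized, and we report no experiments. We do not prove that (3) is optimal for aligned compressors.

# APPENDIX

## A Related Work

### A.1 Compression

Random rotations for mean estimation appear in Suresh et al. (2017), and our unbiased rescaling is that of DRIVE (Vargaftik et al., 2021). Following a biased estimate with an unbiased correction is the induced compressor of Horváth and Richtárik (2021). Sampling singular directions, as in Theorem 2, is the idea of ATOMO (Wang et al., 2018).

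Denoising by projection onto a convex body, with error controlled by Gaussian width, is a standard tool (Nikolov et al., 2013; Plan et al., 2017). Baraniuk et al. (2017) refine structured estimates through fresh measurements of the residual. Lemma 2 combines these ideas with the Gaussian position of Figiel, Tomczak-Jaegermann and Pisier to control sums of errors in an arbitrary norm.

### A.2 Error Feedback and Gradient Differences

EF21-Muon extends EF21 (Richtárik et al., 2021) beyond Euclidean geometry. Repeated compression of a residual, which we use on the downlink, comes from Huang et al. (2022). Our schedule is the binary tree of Dwork et al. (2010), and Asi et al. (2021) used such trees for variance reduction. The Euclidean $\sqrt n$ gain is due to Gorbunov et al. (2021). A Euclidean analogue of the fourth term of (3) appears in Tyurin et al. (2024).

The closest result is that of Qian et al. (2026). Their bound contains $\bar\rho$ times the Lipschitz constant of $\nabla f_j$ from $\|\cdot\|$ to $\|\cdot\|_2$. With the best constants, this product lies between $L_j$ and $\kappa L_j$. Table 1 records its worst case under Assumption 3.

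### A.3 Generalized Smoothness and Lower Bounds

We bound local gradients by function gaps as Khirirat et al. (2024) do. Theorem 5 combines separate blocks for different summands (Fang et al., 2018) with the idea that compression delays progress along a hard chain (Huang et al., 2022).

## B Non-Euclidean Encoders

### B.1 Gaussian Domination

Write $\Xi\preceq\tau$ if there is a random $\eta\ge0$, independent of $\Gamma$, with $\mathbb E\eta^2\le\tau$ and

$$\mathbb E\varphi(\Xi)\le\mathbb E\varphi(\eta\Gamma)\quad\text{for every convex }\varphi\ge0.$$

We use two properties.

- **(G1)** If $\Xi\preceq\tau$ and $\psi$ is a seminorm, then $\mathbb E\psi(\Xi)^2\le\tau\,\mathbb E\psi(\Gamma)^2$.
- **(G2)** If the $\Xi_i\preceq\tau_i$ are independent and the $\theta_i\ge0$ are constants, then $\sum_i\theta_i\Xi_i\preceq\sum_i\theta_i^2\tau_i$.

For (G1), take $\varphi=\psi^2$. For (G2), replace the $\Xi_i$ by independent $\eta_i\Gamma_i$ one at a time, conditioning on the others. The resulting sum has the law of $(\sum_i\theta_i^2\eta_i^2)^{1/2}\Gamma$.

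**Lemma 1.** *If $\mathcal C_j\in\mathbb A(\alpha_D)$, then $\mathcal U_w(x)-x\preceq w\|x\|_2^2/d$.*

*Proof.* Let $x\ne0$ and $\Xi=\hat x-x$. Since $\langle\hat x,x\rangle=\|x\|_2^2$, we have $\Xi\perp x$ and

$$\mathbb E\|\Xi\|_2^2\le\mathbb E\|\hat x\|_2^2\le\|x\|_2^2/\alpha_D.$$

If $d=1$, then $\Xi=0$. So let $d\ge2$.

Let $S$ be an orthogonal map fixing $x$. Replacing $O$ by $OS$ preserves its law, leaves $\Theta$ unchanged, and turns $\Xi$ into $S^\top\Xi$. Hence $\Xi$ has the law of $\|\Xi\|_2u$, where $u$ is independent of $\Xi$ and uniform on the unit sphere of $x^\perp$.

Realize $u$ as $\Gamma_\perp/\|\Gamma_\perp\|_2$, where $\Gamma_\perp$ is the projection of $\Gamma$ onto $x^\perp$. Then $\mathbb E[\Gamma\mid u]=\mu u$ with $\mu=\mathbb E\|\Gamma_\perp\|_2$. Comparison with the $\ell_1$ norm gives $\mu^2\ge2(d-1)/\pi\ge d/4$.

Conditional Jensen's inequality, with $\eta=\|\Xi\|_2/\mu$, now gives $\Xi\preceq4\|x\|_2^2/(\alpha_Dd)$. Apply (G2) to the average. ∎

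### B.2 Projected Error Feedback

**Lemma 2.** *For fixed $A_1,\dots,A_n$ and independent runs of Algorithm 1,*

$$\mathbb E\Big\|\sum_j(\mathcal P_w(A_j)-A_j)\Big\|_\star^2\le80\Lambda^2\min\{w^2,w^5\}\sum_j\|A_j\|_\star^2.$$

*Proof.* A zero input is returned exactly. Consider one run with $R>0$, and put $\phi=R\lambda/\sqrt d$.

**Step I: one projection.** Step $i$ of line 2 produces $y^+=\Pi_{\mathcal K}(x+\Xi)$. Conditionally on $y$, Lemma 1 gives $\Xi\preceq2^iw\|x-y\|_2^2/d$.

Since $x\in\mathcal K$, optimality of the projection gives $\langle x+\Xi-y^+,x-y^+\rangle\le0$. Therefore

$$\|x-y^+\|_2^2\le\langle T^\top\Xi,T^{-1}(y^+-x)\rangle\le2R\|T^\top\Xi\|.$$

By (G1), $\mathbb E\|x-y^+\|_2^2\le2\phi\sqrt{2^iw}\;\mathbb E\|x-y\|_2$.

**Step II: the loop.** Let $z_i$ be the value of $1+\phi^{-2}\mathbb E\|x-y\|_2^2$ just before step $i$, and let $z_0$ be its value after the loop. Then $z_J\le1+\chi^2$ and

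$$z_{i-1}\le1+2\sqrt{2^iwz_i}\le(1+2\sqrt w)\,2^{i/2}\sqrt{z_i}.$$

The choice of $J$ ensures $z_J^{2^{-J}}\le2$. Unrolling, and using $\sum_{i\ge1}2^{1-i}=\sum_{i\ge1}i2^{-i}=2$, we obtain

$$z_0\le z_J^{2^{-J}}\prod_{i=1}^J\big((1+2\sqrt w)2^{i/2}\big)^{2^{1-i}}\le8(1+2\sqrt w)^2\le40(1+w).$$

**Step III: summing over workers.** Let $p\in\{1,5\}$ be the number of updates in line 3. By Lemma 1 and (G1), each multiplies $\mathbb E\|x-y\|_2^2$ by at most $w$. The residual $v_j$ of worker $j$ before its last update thus satisfies

$$\mathbb E\|v_j\|_2^2\le40(1+w)w^{p-1}\lambda^2\|A_j\|_\star^2/d.$$

Given all the $v_j$, the final errors $\Xi_j=\mathcal U_w(v_j)-v_j$ are independent. By (G2), $\sum_j\Xi_j\preceq\frac wd\sum_j\|v_j\|_2^2$ conditionally. Applying (G1) and taking expectations,

$$\mathbb E\Big\|T^{-1}\sum_j\Xi_j\Big\|_\star^2\le40(1+w)w^p\Lambda^2\sum_j\|A_j\|_\star^2.$$

In both cases, $(1+w)w^p\le2\min\{w^2,w^5\}$. ∎

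### B.3 Accuracy and Cost

The convergence proofs use the encoders only through one property. For all fixed $V_j=A_j+Z_j$,

$$\mathbb E\Big\|\sum_j(\mathcal Q_\ell(V_j)-V_j)\Big\|_\star^2\le2\sum_j\big(a_\ell^2\|A_j\|_\star^2+c_\ell^2\bar\rho^2\|Z_j\|_2^2\big).\tag{5}$$

Call a family of encoders *admissible* if it satisfies (5) with

$$\mathsf a:=\sum_{\ell\ge0}2^\ell a_\ell\le\frac{\sqrt nL}{3\tilde L},\qquad\mathsf c:=\sum_{\ell\ge0}c_\ell<\infty.$$

**Lemma 3.** *The encoders (1) are admissible, with $2\mathsf c\le13/\sqrt{\alpha_DB}$. Over $K$ iterations, each worker sends at most*

$$K\Big(2J+12+14B+\frac{648\Lambda h^2\tilde L}{\alpha_D\sqrt nL}\Big)$$

*messages.*

*Proof.* First consider the splits chosen by the workers. Lemma 2 bounds the second moment of the summed $\mathcal P$-errors by $a_\ell^2\sum_j\|A_j\|_\star^2$. Lemma 1, (G1) and (G2) bound that of the summed $\mathcal U$-errors by $c_\ell^2\bar\rho^2\sum_j\|Z_j\|_2^2$. This proves (5) for those splits. They minimize the right side, so (5) holds for all splits.

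For $\ell\le H$, we have $2^\ell a_\ell\le9\Lambda w_0$. For $\ell=H+i$, the inequality $w_0\le2^H$ gives

$$2^\ell a_\ell\le9\Lambda\,2^H(w_02^{-H})^{5/2}2^{-i/4}\le9\Lambda w_02^{-i/4}.$$

Since $\sum_{i\ge1}2^{-i/4}<5.3$, we get $\mathsf a\le9\Lambda w_0h=\sqrt nL/(3\tilde L)$. The same series gives $\mathsf c\le6.3/\sqrt{\alpha_DB}$.

One call to $\mathcal Q_\ell$ uses at most $J+6+24/(\alpha_Dw_\ell)+4B2^{\ell/2}$ messages. At most $K2^{-\ell}$ indices $s\le K$ have level $\ell$. Sum over $\ell$, using $\sum_\ell2^{-\ell}/w_\ell\le h/w_0$. ∎

### B.4 Proof of Proposition 1

By John's theorem and the definition of $\kappa$, the Banach–Mazur distance from $(\mathcal S,\|\cdot\|)$ to Euclidean space is at most $\bar\kappa$. Fact 1 gives a map $T_0$ whose parameters satisfy $\lambda_0\lambda_{\star0}=O(d(1+\log\bar\kappa))$. Set

$$\Sigma=T_0^\top T_0,\qquad\tau=\frac{\lambda_{\star0}}{\bar\rho\sqrt d},\qquad T=(\Sigma^{-1}+\tau^2I)^{-1/2}.$$

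The matrix $\Sigma-T^2$ is positive semidefinite. Thus $T_0^\top\Gamma$ has the law of $T\Gamma$ plus an independent centered Gaussian, and Jensen's inequality gives $\lambda\le\lambda_0$.

Likewise, $T^{-1}\Gamma$ has the law of $T_0^{-1}\Gamma+\tau\Gamma'$ with $\Gamma'$ an independent copy of $\Gamma$. Hence $\lambda_\star\le\lambda_{\star0}+\tau\bar\rho\sqrt d=2\lambda_{\star0}$. This proves the bound on $\Lambda$.

Next, $\|TY\|_2\le\|Y\|_\star/(\underline\rho\tau)$, so

$$\chi\le\frac{\kappa d}{\lambda\lambda_{\star0}}\le\frac{2\kappa}\Lambda\le2\kappa.$$

Also $\|TY\|_2^2=\mathbb E\langle T^\top\Gamma,Y\rangle^2\le\lambda^2\|Y\|_\star^2$, so $\chi\le\sqrt d$.

For the spectral norm and $T=I$, Fact 2 gives $\lambda^2\le5q$. Comparison with the Frobenius norm gives $\lambda^2\ge d/r$ and $\lambda_\star^2\le rd$. Since $d=rq$, we obtain $\Lambda^2\le5$ and $\chi^2\le r$. ∎

## C Convergence Analysis

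Let $\mathbb E_k$ denote expectation conditional on the history up to the computation of $G^k$. Put $e_k:=\|G^k-\nabla f(X^k)\|_\star$.

### C.1 Descent Lemmas

Each downlink message multiplies the mean squared residual by at most $1-\alpha_P$. Since $(1-\alpha_P)^{\lceil2/\alpha_P\rceil}\le1/4$,

$$\mathbb E_k\|D^k-U^k\|^2\le\tfrac14\|U^k\|^2,\qquad\mathbb E_k\|D^k\|^2\le\tfrac94\|U^k\|^2.\tag{6}$$

**Lemma 4 (Descent Lemma I).** *Under Assumption 3, the sharp step with $\gamma=1/(9L)$ satisfies*

$$\mathbb E_kf(X^{k+1})\le f(X^k)-\tfrac\gamma4\|G^k\|_\star^2+\tfrac{9\gamma}2e_k^2.$$

*Proof.* Put $g=\|G^k\|_\star$. By (6), $\mathbb E_k\langle G^k,D^k\rangle\le-\gamma g^2/2$. Smoothness then gives

$$\mathbb E_kf(X^{k+1})\le f(X^k)-\tfrac\gamma2g^2+\tfrac{3\gamma}2e_kg+\tfrac98L\gamma^2g^2.$$

Now use $\frac32e_kg\le\frac18g^2+\frac92e_k^2$ and $9L\gamma=1$. ∎

**Lemma 5 (Descent Lemma II).** *Under Assumption 4, the LMO step with $tL^1\le2/9$ satisfies*

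$$\mathbb E_kf(X^{k+1})\le f(X^k)-\tfrac t4\|\nabla f(X^k)\|_\star+2te_k+\tfrac98L^0t^2.$$

*Proof.* Put $g=\|\nabla f(X^k)\|_\star$. Integrating Assumption 4 along the step gives

$$f(X^{k+1})\le f(X^k)+\langle\nabla f(X^k),D^k\rangle+\tfrac12(L^0+L^1g)\|D^k\|^2.$$

We have $\langle\nabla f(X^k),U^k\rangle\le-t\|G^k\|_\star+te_k\le-tg+2te_k$. By (6), replacing $U^k$ with $D^k$ costs at most $tg/2$ in expectation. The quadratic term contributes at most $\frac98t^2(L^0+L^1g)\le\frac98L^0t^2+tg/4$. ∎

### C.2 Auxiliary Lemmas

Let $M^s=\frac1n\sum_jM_j^s$, and let $\Xi^s$ be the average encoding error at time $s$. The update rule gives $G^s-M^s=G^{s^-}-M^{s^-}+\Xi^s$, with $G^0=M^0$.

Passing from $s$ to $s^-$ clears the lowest nonzero binary digit. Hence

$$G^k-M^k=\sum_{\ell:\ \text{digit }\ell\text{ of }k\text{ is }1}\Xi^{s_\ell(k)},\qquad s_\ell(k):=2^\ell\lfloor k/2^\ell\rfloor,\tag{7}$$

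and each $s_\ell(k)$ in this sum has level $\ell$.

Write $M_j^s-M_j^{s^-}=A_j^s+Z_j^s$, where $A_j^s:=\nabla f_j(X^s)-\nabla f_j(X^{s^-})$. Then $Z_j^s$ is a difference of two uncorrelated minibatch errors. Assumption 5 gives

$$\mathbb E\|Z_j^s\|_2^2\le\frac{2\sigma^2}B,\qquad\mathbb E\|M^k-\nabla f(X^k)\|_\star^2\le\frac{\bar\rho^2\sigma^2}{nB}.\tag{8}$$

The encoders use fresh randomness, so (5) applies conditionally to the split $A_j^s+Z_j^s$.

For a sequence $Y^k$, write $[Y]:=\big(\frac1K\sum_{k<K}\mathbb E\|Y^k\|_\star^2\big)^{1/2}$. We define $[D]$ in the same way with the primal norm, and $[e]$ with the absolute value.

**Lemma 6.** *Let Assumptions 1, 3 and 5 hold and let the encoders be admissible. Put $\nu':=(1+2\mathsf c)\bar\rho\sigma/\sqrt{nB}$. With the sharp step and $\gamma=1/(9L)$,*

$$[\nabla f(X)]\le14\sqrt{L\delta^0/K}+12\nu'.$$

*Proof.* All second moments are finite, by induction from (5), (6) and (8).

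**Step I: the estimator error.** If $s$ has level $\ell$, then (5), (8), smoothness and Cauchy–Schwarz give

$$\mathbb E\|\Xi^s\|_\star^2\le\frac{2a_\ell^2\tilde L^2}{n}\,2^\ell\sum_{i=s^-}^{s-1}\mathbb E\|D^i\|^2+\frac{4c_\ell^2\bar\rho^2\sigma^2}{nB}.$$

Let $Y_\ell^k$ be the level-$\ell$ term of (7), or zero if that term is absent. Each index $s$ of level $\ell$ occurs for at most $2^\ell$ values of $k$. The intervals $[s^-,s)$ of one level are disjoint. Therefore

$$[Y_\ell]^2\le\frac{2\cdot4^\ell a_\ell^2\tilde L^2}{n}[D]^2+\frac{4c_\ell^2\bar\rho^2\sigma^2}{nB}.$$

By (6), $[D]\le[G]/(6L)$. Minkowski's inequality over the levels, together with (8) and admissibility, yields

$$[e]\le\sqrt{2/n}\;\mathsf a\tilde L[D]+\nu'\le\tfrac1{10}[G]+\nu'.$$

**Step II: descent.** Summing Lemma 4 gives $[G]^2\le36L\delta^0/K+18[e]^2$. Thus $[G]\le6\sqrt{L\delta^0/K}+5[e]$. By Step I,

$$[G]\le12\sqrt{L\delta^0/K}+10\nu'.$$

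Finally, $[\nabla f(X)]\le[G]+[e]\le1.1[G]+\nu'$. ∎

### C.3 Deterministic Setting

*Proof of Theorem 1.* Apply Lemmas 3 and 6 with $\sigma=0$ and $B=1$. ∎

*Proof of Theorem 2.* Let $H'$ be the largest positive integer with $18\cdot2^{H'}\le\sqrt nL/\tilde L$, or zero if there is none. In both cases, $2^{-H'}\le36\tilde L/(\sqrt nL)$.

For $\ell\ge H'$, send $V$ exactly, using at most $r$ rank-one matrices. At these levels, $a_\ell=c_\ell=0$.

For $\ell<H'$, put $b_\ell=\lceil r2^{-3(H'-\ell)/2}\rceil$. Given an SVD $V=\sum_i\theta_iu_iv_i^\top\ne0$, draw $b_\ell$ independent indices with probabilities $\theta_i/\|V\|_\star$. Let $\mathcal Q_\ell(V)$ be the average of the corresponding matrices $\|V\|_\star u_iv_i^\top$, and let $\mathcal Q_\ell(0)=0$.

This estimator is unbiased, with Frobenius variance at most $\|V\|_\star^2/b_\ell$. Independence and $\|\cdot\|_\star^2\le r\|\cdot\|_2^2$ give

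$$\mathbb E\Big\|\sum_j(\mathcal Q_\ell(V_j)-V_j)\Big\|_\star^2\le\frac r{b_\ell}\sum_j\|V_j\|_\star^2.$$

So (5) holds with $a_\ell=c_\ell=2^{3(H'-\ell)/4}$. If $H'=0$, then $\mathsf a=0$. Otherwise, $\mathsf a\le2^{H'}\sum_{i\ge1}2^{-i/4}\le\sqrt nL/(3\tilde L)$. Lemma 6 with $\sigma=0$ now gives (2).

The average number of rank-one matrices per iteration is at most

$$\sum_{\ell<H'}2^{-\ell}b_\ell+r\sum_{\ell\ge H'}2^{-\ell}\le2+5r2^{-H'}.\qquad∎$$

### C.4 Stochastic Setting

*Proof of Theorem 3.* Lemma 3 gives $\nu'\le\nu$, so the first claim follows from Lemma 6.

Choose $K=\lceil784L\delta^0/\varepsilon^2\rceil$ and the smallest $B$ with $\nu\le\varepsilon/24$. Then

$$B=O\Big(1+\frac{\bar\rho\sigma}{\sqrt{\alpha_Dn}\,\varepsilon}+\frac{\bar\rho^2\sigma^2}{n\varepsilon^2}\Big).\tag{9}$$

Sampling takes $(K+1)B$ rounds, broadcasting takes $K\lceil2/\alpha_P\rceil$, and Lemma 3 counts the uplink rounds. Their sum is (3). ∎

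*Proof of Theorem 4.* The parameter choices give

$$\varepsilon/81\le tL\le\varepsilon/80,\qquad\nu\le tL,\qquad tL^1\le1/80,\qquad10Kt^2L=\delta^0.$$

**Step I: local smoothness.** Put $\mathcal L_j(X):=L_j^0+L_j^1\|\nabla f_j(X)\|_\star$. Minimizing the quadratic upper bound for $f_j$ at $X$ gives $\|\nabla f_j(X)\|_\star^2\le2\mathcal L_j(X)(f_j(X)-f_j^\star)$.

Thus $(\mathcal L_j-L_j^0)^2\le2(L_j^1)^2\mathcal L_j\,(f_j-f_j^\star)$, which implies $\mathcal L_j\le2L_j^0+2(L_j^1)^2(f_j-f_j^\star)$. The gaps are nonnegative, so

$$\mathcal L(X):=\frac1n\Big(\sum_j\mathcal L_j(X)^2\Big)^{1/2}\le\frac{2\tilde L^0}{\sqrt n}+2(L^1_{\max})^2\Big(f(X)-\frac1n\sum_jf_j^\star\Big).$$

**Step II: induction.** Let $k<K$, and suppose that $\mathbb Ef(X^i)\le f(X^0)+10it^2L$ for all $i\le k$. This holds for $k=0$. Since $10Kt^2L=\delta^0\le\bar\delta$, Step I gives $\mathbb E\mathcal L(X^i)\le4\tilde L/\sqrt n$ for these $i$.

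Let $s\le k$ have level $\ell$. Assumption 4 gives $\|A_j^s\|_\star\le\mathcal L_j(X^{s^-})\|X^s-X^{s^-}\|$. Also, (6) gives $\mathbb E_{s^-}\|X^s-X^{s^-}\|\le\frac32t2^\ell$.

Take the square root of the conditional bound (5), and then take expectations using (8):

$$\mathbb E\|\Xi^s\|_\star\le\sqrt2\,a_\ell\cdot\tfrac32t2^\ell\cdot\frac{4\tilde L}{\sqrt n}+\frac{2c_\ell\bar\rho\sigma}{\sqrt{nB}}.$$

By (7), (8) and Lemma 3, $\mathbb Ee_k\le2\sqrt2\,tL+\nu\le4tL$. Lemma 5 now gives

$$\mathbb Ef(X^{k+1})\le\mathbb Ef(X^k)-\tfrac t4\mathbb E\|\nabla f(X^k)\|_\star+10t^2L,$$

which closes the induction.

**Step III: summation.** Summing the last inequality gives

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(X^k)\|_\star\le\frac{8\delta^0}{tK}=8\sqrt{\frac{10L\delta^0}K}\le\varepsilon.$$

The batch size satisfies (9), and the rounds are counted as in Theorem 3. ∎

*Proof of Remark 2.* Set $c_\ell=4^{-\ell}L/(6\kappa\tilde L)$ and $a_\ell=\kappa c_\ell$. Let $\mathcal Q_\ell$ compress the residual $m_\ell=\lceil\alpha_D^{-1}\log(n/c_\ell^2)\rceil$ times, as the downlink does. By Cauchy–Schwarz, the left side of (5) is at most

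$$n\bar\rho^2(1-\alpha_D)^{m_\ell}\sum_j\|V_j\|_2^2\le c_\ell^2\bar\rho^2\sum_j\|V_j\|_2^2.$$

This implies (5), because $\bar\rho\|A_j\|_2\le\kappa\|A_j\|_\star$. Moreover, $\mathsf a=L/(3\tilde L)$, $\mathsf c\le1$ and $\sum_\ell2^{-\ell}m_\ell=O(\log(2n\kappa\tilde L/L)/\alpha_D)$. Apply Lemma 6 with $K=O(L\delta^0/\varepsilon^2)$ and $B=O(1+\bar\rho^2\sigma^2/(n\varepsilon^2))$. ∎

### C.5 Lower Bound

*Proof of Theorem 5.* Let $g_1,\dots,g_n:\mathbb R^m\to\mathbb R$ be independent copies of the function in Fact 3, with batch size $Q=\lceil N_0/\alpha\rceil+1$.

Divide the columns of $X\in\mathbb R^{n\times nm}$ into $n$ blocks of length $m$. Let $x_j$ be block $j$ of row $j$, and set $f_j(X)=g_j(x_j)$. Clearly $f(0)-f^\star\le\delta$.

The gradient of $f_j$ occupies a single row, and $\|x_j\|_2\le\|X\|$. Hence $f_j$ is $L$-smooth in spectral norm. The rows of $\nabla f$ have disjoint supports, so

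$$\|\nabla f(X)\|_\star=\frac1n\sum_j\|\nabla g_j(x_j)\|_2.\tag{10}$$

Fix $j$. Condition on the dropout coins, the randomness of the method, and all $g_i$ with $i\ne j$. Let $S_j$ be the number of deliveries from worker $j$ after the first round.

Between consecutive deliveries, the server receives no new answer from $g_j$. The queries of worker $j$ after one delivery, up to and including the next, are therefore determined by earlier answers and form one batch. All its queries, together with $\hat x_j$, fit into $S_j+2$ adaptive batches of size at most $Q$.

Since $\mathbb ES_j\le\alpha N\le N_0/8$, Markov's inequality gives $S_j\le N_0/2$ with probability at least $3/4$. On this event, $S_j+2\le N_0$. The event is independent of $g_j$, so Fact 3 yields

$$\mathbb E\|\nabla g_j(\hat x_j)\|_2\ge\tfrac34\cdot\tfrac12\cdot4\varepsilon>\varepsilon.$$

Average over $j$ and use (10). ∎

## D Useful Facts

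**Fact 1** (Figiel and Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3). Let $(\mathcal S,\|\cdot\|)$ have dimension $d$ and Banach–Mazur distance $D$ from Euclidean space. There is an invertible linear map $T$ such that

$$(\mathbb E\|T^\top\Gamma\|^2)^{1/2}\,(\mathbb E\|T^{-1}\Gamma\|_\star^2)^{1/2}\le Cd(1+\log D),$$

where $C$ is universal.

**Fact 2** (see Davidson and Szarek, 2001). The spectral norm of a standard Gaussian $r\times q$ matrix has mean at most $\sqrt r+\sqrt q$. Its variance is at most one, by the Gaussian Poincaré inequality.

**Fact 3** (Arjevani et al., 2023, Section 4, with progress probability $p=1$ and after rescaling; the construction builds on Carmon et al., 2020). There is a universal $c_0>0$ with the following property. Let $N_0=c_0L\delta/\varepsilon^2\ge4$ and $Q\in\mathbb N$. There exist $m$ and a random function $g:\mathbb R^m\to\mathbb R$ that is $L$-smooth in Euclidean norm and satisfies $g(0)-\inf g\le\delta$. For any algorithm querying exact values and gradients in adaptive batches of $Q$ points, with probability at least $1/2$ every point $x$ in its first $N_0$ batches satisfies $\|\nabla g(x)\|_2\ge4\varepsilon$.
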